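# How accurate can an average of 1-NNs on random subsamples be? Exact rates on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Kpotufe predict by aggregating 1-NN rules over $I$ subsamples of size $m$, labeled in advance by $k$-NN on $n$ examples. Their error bound does not improve with $I$. We determine how much can be gained by storing other labels. Consider $\alpha$-Hölder regression on the torus of dimension $d\ge2$, with a design density bounded above and below (and smooth if $\alpha>1$), independent subsamples, $m$ large and $I\le e^{\sqrt m}$. We show that the best worst-case mean squared error of an average of $I$ 1-NN rules has exact order
$$n^{-2\alpha/(2\alpha+d)}+(mI)^{-2\alpha/d}+m^{-2/d}I^{-1-1/d}.$$
The last term is unavoidable for every nonconstant regression function, even with labels chosen by an oracle. For $\alpha\le1$, using $I$ machines divides the required subsample size by $I$. The same gain holds for classification by averaged scores, for margin exponents $\beta\le1/\alpha$.

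## 1 INTRODUCTION

A $k$-NN predictor is accurate when $k$ is large, but it is then slow to evaluate. The *subNN* procedure of Xue and Kpotufe (2018) moves this cost to training. Each of $I$ machines stores $m$ random points, labeled by their $k$-NN estimates. Given a query, each machine returns the label of its nearest stored point, and the answers are averaged or put to a vote. The rate of $k$-NN is recovered once $m$ reaches roughly $m_*=n^{d/(2\alpha+d)}$.

This requirement is the same for one machine as for a thousand. We ask how far it can be lowered if prediction still consists of $I$ searches in random subsamples followed by a plain average, while training may store any real labels.

With $k$-NN labels, all machines make the same systematic error, and averaging cannot remove it. Labels fitted jointly can instead correct one another. We show that this turns $mI$ stored points into $mI$ useful degrees of freedom. There is, however, a second obstacle. Each machine contributes a step function, and the other machines cannot fully cancel its jumps, because their own jumps lie elsewhere. We compute the exact cost of this obstacle and show that, in our setting, there is no third one.

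### Detailed Results And Related Work

Theorem 1 gives the rate in the abstract, without logarithmic factors. Under its assumptions, the minimax rate is attainable if and only if
$$m\gtrsim\max\big\{m_*/I,\ \ m_*^{\alpha}/I^{(d+1)/2}\big\}.\tag{1}$$
By contrast, subNN needs $m\gtrsim m_*$ for every $k$ and $I$ (Proposition 1). Theorem 2 proves the last term of the rate for each fixed nonconstant function, on the Euclidean cube as well as on the torus. Theorem 3 treats classification. It replaces $m$ by $mI$ in the subsampling term of Xue and Kpotufe, and shows that this is optimal when $I\le m^{d-1}$.

Our upper bounds need more than theirs. We assume a bounded density on a domain without boundary, and we average real labels or scores. We make no claim of improvement for majority votes of hard labels.

Later analyses of denoised 1-NN (Qiao, Duan and Cheng, 2019; Györfi and Weiss, 2021) still use about $m_*$ prototypes per rule. Kerem and Weiss (2023) discard prototypes far from the decision boundary, under an additional geometric condition. Ryu and Kim (2022) aggregate 1-NN rules with the original noisy labels over a partition of the whole sample.

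For purely random forests, plain averaging divides the fluctuation part of the approximation error by the number of trees (Arlot and Genuer, 2014; Mourtada, Gaïffas and Scornet, 2020). Refitting all leaves jointly was proposed by Ren et al. (2015), and a recent preprint (*Refit or Average?*) studies a gap in rates between joint and separate fits on trees. To our knowledge, matching bounds in both $m$ and $I$ were not known for Voronoi ensembles.

The closest mathematical results concern networks of $I$ threshold units, where the squared error $I^{-1-1/d}$ goes back to Makovoz (1996). For prescribed or random inner weights, see Bach (2017) and X. Liu, Mao and Xu (2025). Mao and Xu (2025) prove a lower bound in terms of the minimal separation of the inner weights, which is sharp for antipodally quasi-uniform configurations. Y. Liu, Mao and Xu (2026) give configuration-dependent bounds on Euclidean domains. Random Voronoi faces are not well separated, have arbitrary sizes, and cannot be weighted individually. Our lower bound therefore takes another route: it removes one subsample, and uses only the local dimension of the span of the others.

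Two ingredients of the upper bound are borrowed. Averaging Fourier transforms of convex bodies over rotations and dilations is due to Beck (1987). Correcting residuals with fresh batches of randomness is the golfing scheme of Gross (2011).

**Paper outline.** Section 2 fixes the setting, Section 3 states the results, and Section 4 proves Theorems 1 and 2. The appendix proves Proposition 1 and Theorem 3.

## 2 PRELIMINARIES

### 2.1 Distributional Assumptions

Unless stated otherwise, $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$ and the flat distance $|x-y|$. We observe $n$ i.i.d. pairs $(X_i,Y_i)$. In regression, $Y=\eta(X)+$ independent standard Gaussian noise. In classification, $Y\in[L]$ and $\eta_l(x)=\mathbb P(Y=l\mid X=x)$.

**Assumption 1** (Regularity of $P_X$). $P_X$ has a density $p$ with $1/\bar p\le p\le\bar p$.

**Assumption 2** (Smoothness). The function $\eta$, or each $\eta_l$, belongs to $\mathcal H(\alpha,\lambda)$. That is, its derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $\lambda$, and those of that order are Hölder with constant $\lambda$ and exponent $\alpha-\lceil\alpha\rceil+1$. If $\alpha>1$, we also require $p$ to have continuous derivatives up to order $\lceil\alpha\rceil$, bounded by $\bar p$.

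**Assumption 3** (Margin; classification only). For all $t>0$, the two largest entries of $\eta(X)$ differ by at most $t$ with probability at most $C_\beta t^\beta$.

We write $\|\cdot\|$ and $\operatorname{dist}$ for the norm and distance of $L^2(\mathcal X)$, which are equivalent to those of $L^2(P_X)$. The Fourier transform is $\mathcal Fg(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. Positive constants $c,C,m_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\bar p,\alpha,\lambda$, and in classification also on $\beta,C_\beta,L$.

### 2.2 Prediction Procedure

The subsamples $S_1,S_2,\dots$ each consist of $m$ i.i.d. points from $P_X$. They are independent of one another and of the labeled sample. Theorems 1 and 2 do not use the latter independence, so they also cover disjoint blocks of the labeled sample. Overlapping subsamples, which Xue and Kpotufe allow, are not treated. In all theorems,
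$$m\ge m_0,\qquad 1\le I\le e^{\sqrt m},\qquad\text{and we write }\ s=m^{-1/d}.$$

**Definition 1** (Averaged 1-NN). An *averaged 1-NN* estimate has the form
$$\bar\eta(x)=\frac1I\sum_{i=1}^I y_i\big(\mathrm{NN}(S_i;x)\big).$$
The labels $y_i:S_i\to\mathbb R$ may depend on all the data and all the subsamples. In classification, the labels are score vectors in $\mathbb R^L$, and $\bar h(x)$ is the first maximal coordinate of $\bar\eta(x)$.

Let $V_i$ be the space of functions that are constant on each Voronoi cell of $S_i$. The possible values of a real-valued $\bar\eta$ are exactly the elements of $W_I=V_1+\dots+V_I$. We set
$$e_I(f)=\mathbb E\operatorname{dist}^2(f,W_I),$$
which is nonincreasing in $I$.

**Definition 2** (subNN and fitted subNN). Let $\hat\eta$ be a pilot estimate. *SubNN* takes $\hat\eta$ to be $k$-NN and stores $y_i(z)=\hat\eta(z)$. *Fitted subNN* stores labels that minimize $\|\bar\eta-\hat\eta\|$.

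Fitted subNN requires one least-squares problem in $mI$ unknowns at training time. Since it is the orthogonal projection of $\hat\eta$ on $W_I$, it satisfies
$$\mathbb E\|\bar\eta-\eta\|^2\le\mathbb E\|\hat\eta-\eta\|^2+e_I(\eta).\tag{2}$$

## 3 OVERVIEW OF RESULTS

**Theorem 1.** Let $\alpha>0$, and fix $p$ as in Assumptions 1 and 2. With the infimum taken over averaged 1-NN estimates,
$$\inf_{\bar\eta}\ \sup_{\eta\in\mathcal H(\alpha,\lambda)}\mathbb E\|\bar\eta-\eta\|^2\ \asymp\ n^{-2\alpha/(2\alpha+d)}+(mI)^{-2\alpha/d}+m^{-2/d}I^{-1-1/d}.$$
Fitted subNN attains this order with any rate-optimal pilot, such as $k$-NN when $\alpha\le1$.

The first term equals $m_*^{-2\alpha/d}$, and comparing it with the other two gives (1). For $\alpha\le1$ the second term dominates the third. The speed-up in subsample size is then linear in $I$.

For $\alpha>1$, separate searches can do better than one search over the pooled points. Take $\alpha=2$ and $d=5$. A single 1-NN rule needs $n^{10/9}$ random points to reach the minimax rate, which is more than the labeled sample contains. An average reaches it with $I\asymp m\asymp n^{5/18}$.

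A sharper analysis of subNN could not give these gains.

**Proposition 1.** Under Assumption 1, for every fixed $k$ and $I$, subNN satisfies $\sup_{\eta\in\mathcal H(\alpha,\lambda)}\mathbb E\|\bar\eta-\eta\|^2\ge c\,m^{-2\alpha/d}$.

The third term of Theorem 1 is present at every nonconstant function.

**Theorem 2.** Let $\mathcal X$ be the torus or the Euclidean cube $[0,1]^d$, $d\ge2$, and let Assumption 1 hold. If $f\in L^2(\mathcal X)$ is not a.e. constant, there are $c_f,m_f>0$, depending only on $f,d,\bar p$, such that
$$e_I(f)\ge c_f\,m^{-2/d}I^{-1-1/d}\qquad\text{for all } m\ge m_f,\ \ I\le e^{\sqrt m}.$$

No bound on the size of the labels is assumed.

For classification, let $\mathcal E(h)$ denote the excess 0-1 error of $h$ over the Bayes classifier.

**Theorem 3.** Let Assumptions 1–3 hold with $\alpha\le1$ and $\alpha\beta\le1$.

(a) Fix a pilot with $\sup_x\|\hat\eta(x)-\eta(x)\|_\infty\le\phi$. There are scores, determined by $\hat\eta,\phi,\alpha$ and the subsamples, such that
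$$\mathbb E\,\mathcal E(\bar h)\le C\phi^{\beta+1}+C(mI)^{-\alpha(\beta+1)/d}.$$

(b) Let $L=2$, let $P_X$ be uniform, and let $I\le m^{d-1}$. If $C_\beta$ exceeds a constant depending on $d,\alpha,\beta,\lambda$, then some admissible $\eta$ has $\mathbb E\inf_{\text{scores}}\mathcal E(\bar h)\ge c\,(mI)^{-\alpha(\beta+1)/d}$.

By Proposition 1 of Xue and Kpotufe, applied in $[0,1]^d$, a suitably tuned $k$-NN pilot has $\phi=C(\ln(nL/\delta)/n)^{\alpha/(2\alpha+d)}$ with probability at least $1-2\delta$. Part (a) then has the same first term as their bound.

## 4 ANALYSIS

The upper bound rests on Proposition 2, which approximates an arbitrary function from $W_I$. The lower bound rests on Lemma 7, which limits how well other machines can cancel the jumps of a given one.

### 4.1 Supporting Results

For one subsample, let $r_1(x)\le r_2(x)\le\cdots$ be the distances from $x$ to its points. Put
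$$\mathcal N(x,t)=\#\{j\ge2:r_j(x)\le r_1(x)+2t\}.$$
The nearest neighbor of any point of $B(x,t)$ is within $r_1(x)+2t$ of $x$. Hence this ball meets at most $1+\mathcal N(x,t)$ cells.

**Lemma 1** (NN distances). On the torus or the cube, for all $x$, $r>0$ and $0<t\le s$,
$$\mathbb P(r_1(x)\ge r)\le e^{-c(r/s)^d},\qquad \mathbb E\big[(1+r_1(x)/s)^2\,\mathcal N(x,t)\big]\le Ct/s.$$

*Proof.* We have $P_X(B(x,r))\ge cr^d$ for $r\le\operatorname{diam}\mathcal X$, which gives the first bound. For the second, choose the nearest point, at distance $r$, and another point in the shell of radii $r$ and $r+2t$. The expectation is at most
$$Cm^2\int_0^\infty(1+r/s)^2\,t(r+s)^{d-1}e^{-c(r/s)^d}r^{d-1}dr\le Ct/s.\qquad\square$$

**Lemma 2** (Spectral tails). Let $\mu$ be a measure on $\mathbb R^d$ of mass at most $A$, such that $\int|e^{2\pi i\xi\cdot y}-1|^2d\mu(\xi)\le A|y|$ for $|y|\le1$. Then for $R\ge1$ and $2\le j\le d+1$,
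$$\mu(|\xi|>R)\le CA/R,\qquad\int_{|\xi|\le R}(1+|\xi|)^jd\mu\le CAR^{j-1}.$$

*Proof.* If $|\xi|>R$, the average of $|e^{2\pi i\xi\cdot y}-1|^2$ over $|y|\le1/R$ is at least $c$. This gives the first bound. The second follows by summing over dyadic shells. $\square$

Let $P_R$ be the projection on the frequencies $\xi\in\mathbb Z^d$ with $s|\xi|\le R$, and let
$$\|g\|_*^2=\sum_\xi(1+s|\xi|)^{d+1}|\mathcal Fg(\xi)|^2.$$
We say that a random function $G$ has *size* $A$ if
$$\mathbb E\|G\|^2\le A\quad\text{and}\quad\mathbb E\|G(\cdot+y)-G\|^2\le A|y|/s\ \text{ for }|y|\le s.$$
The average of $J$ independent copies of $G-\mathbb EG$ then has size $A/J$. Applying Lemma 2 to the masses $\mathbb E|\mathcal FG(\xi)|^2$, placed at the points $s\xi$, gives for $R\ge1$
$$\mathbb E\|G-P_RG\|^2\le CA/R,\qquad\mathbb E\|P_RG\|_*^2\le CAR^d.\tag{3}$$

### 4.2 Convergence Of Fitted SubNN

We first label one subsample so that its 1-NN rule is unbiased for a given target. Only the cells that are small simplices will be used.

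For $v=(v_1,\dots,v_{d+1})\in B(0,2)^{d+1}$, let
$$K_v=\{x\in\mathbb R^d:|x|\le|x-v_j|\text{ for all }j\}.$$
Let $U$ be the set of $v$ with $K_v\subset B(0,1)$. It has positive measure, since it contains a neighborhood of a small centered regular simplex. It is rotation invariant, and $tU\subset U$ for $0<t\le1$. Define
$$\kappa(\xi)=\int_U|\mathcal F\mathbf 1_{K_v}(\xi)|^2dv.$$

**Lemma 3** (No frequency is missed). For all $\xi\in\mathbb R^d$, $\kappa(\xi)\ge c(1+|\xi|)^{-d-1}$.

*Proof.* The function $\kappa$ is continuous and radial, and $\kappa(0)>0$. Restricting the integral to $tU$ gives
$$\kappa(\xi)\ge t^{d(d+3)}\kappa(t\xi),\qquad0<t\le1.\tag{4}$$
Taking $t$ small proves the claim on any bounded set.

By Plancherel's theorem, $\int\kappa\le C$, and for $|y|\le1$,
$$\int|e^{2\pi i\xi\cdot y}-1|^2\kappa(\xi)d\xi=\int_U\operatorname{vol}\big(K_v\triangle(K_v+y)\big)dv\asymp|y|.$$
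The last step holds because a chord of length $\ell$ parallel to $y$ contributes $2\min(\ell,|y|)$ to the symmetric difference, and $K_v$ contains a fixed ball for a set of $v$ of positive measure.

Take $|y|=1/R$ with $R\ge1/a$, where $a<1$. By Lemma 2, the regions $|\xi|\le aR$ and $|\xi|>R/a$ each contribute at most $Ca/R$ to the left side. For a small enough constant $a$, the shell between them therefore has $\int\kappa\ge c/R$. So $\kappa\ge cR^{-d-1}$ somewhere in this shell. By (4), the same holds at $|\xi|=R/a$, with a smaller $c$. $\square$

**Lemma 4** (Unbiased labels). For each real trigonometric polynomial $g$ there is a random $Tg\in V_1$, linear in $g$, with mean $g$ and size $C\|g\|_*^2$.

*Proof.* Define $\tilde g$ by $\mathcal F\tilde g(\xi)=\mathcal Fg(\xi)/\kappa(s\xi)$. For $(z,v)\in\mathcal X\times U$, put $K_{z,v}=z+sK_v$ and $w(z,v)=m\int_{K_{z,v}}\tilde g$. As a function of $z$, $w$ has Fourier coefficients $\mathcal F\tilde g(\xi)\overline{\mathcal F\mathbf 1_{K_v}(s\xi)}$. Hence, using Lemma 3,
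$$m\iint w\,\mathbf 1_{K_{z,v}}\,dz\,dv=g,\qquad\iint w^2\,dz\,dv=\sum_\xi\frac{|\mathcal Fg(\xi)|^2}{\kappa(s\xi)}\le C\|g\|_*^2.\tag{5}$$

Say that $(z,v)$ *occurs* if the points of $S_1$ in $B(z,2s)$ are exactly $z,z+sv_1,\dots,z+sv_{d+1}$. The cell of $z$ is then $K_{z,v}$, because bisectors with more distant points do not cut $B(z,s)$. The occurring pairs have intensity $m\,\iota(z,v)$, where
$$\iota(z,v)=\frac{(m-1)\cdots(m-d-1)}{m^{d+1}}\,\big(1-P_X(B(z,2s))\big)^{m-d-2}\,p(z)\prod_jp(z+sv_j)\ \ge c.$$
Set
$$Tg=\sum_{(z,v)\text{ occurs}}\frac{w(z,v)}{\iota(z,v)}\mathbf 1_{K_{z,v}}.$$
By (5), $\mathbb ETg=g$. Each cell appears at most $(d+1)!$ times in the sum. So at almost every $x$, boundedly many terms contribute to $Tg(x)$ or to $Tg(x+y)-Tg(x)$. The size bound now follows from Cauchy–Schwarz and (5), because $\operatorname{vol}K_{z,v}\le C/m$ and $\operatorname{vol}(K_{z,v}\triangle(K_{z,v}+y))\le C|y|/(ms)$. $\square$

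Averaging independent copies of $Tg$ leaves a squared error of at most $C\|g\|_*^2/I$. We gain another factor $I^{-1/d}$ by letting further machines remove the low frequencies of that error. For $R\ge1$, put
$$\mathcal D_R(g)=\sum_\xi\min\Big\{1,\frac{1+s|\xi|}R\Big\}^{d+1}|\mathcal Fg(\xi)|^2\ \asymp\ \|g-P_Rg\|^2+R^{-d-1}\|P_Rg\|_*^2.$$
Changing $R$ by a constant factor changes $\mathcal D_R$ by at most a constant factor.

**Proposition 2** (Approximation from $W_I$). For all $g\in L^2(\mathcal X)$, $e_I(g)\le C\mathcal D_R(g)$ with $R=I^{1/d}$.

*Proof.* Let $B$ be a large integer constant. If $I<2B$, the claim follows from $e_I(g)\le\|g\|^2$. Otherwise, let $R_0=2^J$ be the largest power of two with $2BR_0^d\le I$, so that $R_0\asymp R$. For $0\le j\le J$, let $R_j=2^{-j}R_0$ and reserve a batch of $I_j=BR_j^d$ subsamples. Since $\sum_jI_j\le I$, the batches can be disjoint.

Start from $g_0=P_{R_0}g$. Given $g_j$, let $G_j\in W_I$ be the average of $Tg_j$ over batch $j$. Put $g_{j+1}=P_{R_{j+1}}(g_j-G_j)$ for $j<J$, and $g_{J+1}=0$. Let $A_j=\mathbb E\|g_j\|_*^2/I_j$.

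Batch $j$ is independent of $g_j$, so $g_j-G_j$ has size $CA_j$ by Lemma 4. By (3), for $j<J$,
$$A_{j+1}\le CA_jR_{j+1}^d/I_{j+1}=(C/B)A_j.$$
This $C$ does not depend on $B$, so we may fix $B\ge4C$ and obtain $A_j\le4^{-j}A_0$. Using (3) again for $j<J$, and $R_J=1$ for $j=J$,
$$\mathbb E\|g_j-G_j-g_{j+1}\|^2\le CA_j/R_j\le C2^{-j}A_0/R_0.$$
The functions $g_j-G_j-g_{j+1}$ sum to $g_0-\sum_jG_j$. Minkowski's inequality gives $e_I(g_0)\le CA_0/R_0\le CR_0^{-d-1}\|g_0\|_*^2$. Finally, $e_I(g)\le2\|g-g_0\|^2+2e_I(g_0)$. $\square$

This bound does not improve with $m$ for slowly varying $g$. We therefore apply it to the residual of an ordinary 1-NN average.

**Proposition 3** (Hölder functions). Under Assumptions 1 and 2,
$$e_I(\eta)\le C(mI)^{-2\alpha/d}+Cm^{-2/d}I^{-1-1/d}.$$

*Proof.* Let $\gamma=\min(\alpha,1)$, $R=I^{1/d}$, $G=\eta(\mathrm{NN}(S_1;\cdot))$ and $b=\eta-\mathbb EG$. By Lemma 1, for $q\in\{1,2\}$ and $|y|\le s$,
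$$\mathbb E|G(x)-\eta(x)|^q\le Cs^{q\gamma},\qquad\mathbb E|G(x+y)-G(x)|^q\le Cs^{q\gamma}|y|/s.\tag{6}$$
For the second bound, note that a nonzero difference requires $\mathcal N(x,|y|)\ge1$, and that both neighbors lie within $r_1(x)+2s$ of $x$. The first bound settles the case $I=1$. Together, the two show that $|b|\le Cs^\gamma$ and that $G-\mathbb EG$ has size $Cs^{2\gamma}$.

We claim that $b\in\mathcal H(\alpha,C)$. For $\alpha\le1$ this follows from (6) with $q=1$. For $\alpha>1$, write
$$\mathbb EG(x)=m\int_{[-1/2,1/2]^d}(\eta p)(x+v)\,\big(1-P_X(B(x,|v|))\big)^{m-1}dv.$$
The $x$-derivatives of $P_X(B(x,r))$ up to order $\lceil\alpha\rceil$ are $O(r^d)$. Those of the last factor are therefore at most $C(1+m|v|^d)^{\lceil\alpha\rceil}e^{-cm|v|^d}$, which has a bounded integral against $m\,dv$. This proves the claim.

Jackson's theorem states that functions in $\mathcal H(\alpha,C)$ are within $O(N^{-\alpha})$ of trigonometric polynomials of degree $N$. So $\|b-P_\rho b\|\le C(s/\rho)^\alpha$ for $\rho\ge1$. Summing over dyadic shells,
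$$\mathcal D_R(b)\lesssim(s/R)^{2\alpha}+R^{-d-1}\Big(s^{2\gamma}+s^{2\alpha}\sum_{1\le2^j\le R}2^{j(d+1-2\alpha)}\Big).$$
If $2\alpha<d+1$, the sum is $O(R^{d+1-2\alpha})$. Otherwise it is $O(1+\ln I)=O(\sqrt m)$, and $s^{2\alpha}\sqrt m\le s^{d+1}\sqrt m\le s^2$. In both cases,
$$\mathcal D_R(b)\lesssim(s/R)^{2\alpha}+s^{2\gamma}R^{-d-1}.$$

Now let $I\ge2$, and let $\bar G$ be the average of the copies of $G$ on the first $\lfloor I/2\rfloor$ subsamples. Then $\eta-\bar G=b-\zeta$, where $\zeta$ has size $Cs^{2\gamma}/I$. By (3), $\mathbb E\mathcal D_R(\zeta)\le Cs^{2\gamma}R^{-d-1}$. Conditionally on $\bar G$, apply Proposition 2 to $b-\zeta$ with the remaining subsamples. This gives
$$e_I(\eta)\lesssim(s/R)^{2\alpha}+s^{2\gamma}R^{-d-1}.$$
For $\alpha\ge1$ this is the stated bound. For $\alpha<1$ the second term is at most the first. $\square$

### 4.3 Proof Of Theorem 2

We first show that a random halfspace is far from any fixed space of low dimension. Write $H(y,\nu)=\{x:(x-y)\cdot\nu>0\}$. For a cube $Q$, let $Q^*$ be the concentric cube with three times the side.

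**Lemma 5** (Random halfspaces). Let $Q=[0,1]^d$, and let $W$ be a subspace of $L^2(Q^*)$ of dimension at most $N$, where $N\ge1$. For $(y,\nu)$ uniform on $Q\times\mathbb S^{d-1}$, let $\delta$ be the $L^2(Q^*)$ distance from $\mathbf 1_{H(y,\nu)}$ to $W$. Then $\mathbb E\,\delta^{-2}\le CN^{1/d}$.

*Proof.* Let $\vartheta$ be a smooth radial probability density supported in the unit ball. Let $\psi=\Delta^d\vartheta$, where $\Delta$ is the Laplacian. For $R\ge4$, let $\mathcal A$ be convolution with $R^d\psi(R\,\cdot)$, followed by restriction to $Q'=[-1/2,3/2]^d$. It maps $L^2(Q^*)$ to $L^2(Q')$ with norm at most $C$.

We have $\mathcal A\mathbf 1_H(x)=\Psi(R(x-y)\cdot\nu)$, where $\Psi$ is the derivative of order $2d-1$ of the one-dimensional marginal of $\vartheta$. Thus $\Psi$ is nonzero, is supported in $[-1,1]$, and satisfies $|\mathcal F\Psi(\omega)|^2\le C|\omega|^{d-1}$. Since $Q'\supset B(y,1/2)$,
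$$\|\mathcal A\mathbf 1_H\|^2\ge c_1/R.$$

Given $\nu$, the offset $y\cdot\nu$ has density at most $\sqrt d$. For $g\in L^2(Q')$, extended by zero, Plancherel's theorem in the offset and polar coordinates give
$$\mathbb E\langle g,\mathcal A\mathbf 1_H\rangle^2\le\frac C{R^2}\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\mathcal Fg(\omega\nu)|^2|\mathcal F\Psi(\omega/R)|^2d\omega\,d\nu\le CR^{-d-1}\|g\|^2.$$
Sum this over an orthonormal basis of $\mathcal AW$. The projection of $\mathcal A\mathbf 1_H$ on $\mathcal AW$ has expected squared norm at most $CNR^{-d-1}$. By Markov's inequality, this squared norm exceeds $c_1/(2R)$ with probability at most $CNR^{-d}$. Outside that event,
$$C\delta^2\ge\operatorname{dist}^2(\mathcal A\mathbf 1_H,\mathcal AW)\ge c_1/(2R).$$
So $\mathbb P(\delta^{-2}>CR)\le CNR^{-d}$ for all $R\ge4$. Since $d\ge2$, integrating this tail proves the lemma. $\square$

Now fix a nonconstant $f$. Choose a unit vector $u$ and a smooth function $\chi$ with $\int f\,\partial_u\chi\ne0$. On the cube, take $\chi$ supported in the interior. Let $\Omega$ be its support, and write $Df(x)=f(x+su)-f(x)$. Since $\int\chi\,Df=-s\int f\,\partial_u\chi+O(s^2)$, there is $a_f>0$ such that, for large $m$,
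$$\int_\Omega|Df|\ge a_fs.\tag{7}$$

Fix $r_0\le1/20$. On the cube, also require $\Omega$ to be at distance more than $10r_0$ from the boundary. Let $\Omega'$ be the $r_0$-neighborhood of $\Omega$, and take $m$ so large that $s\le r_0/2$. Balls of radius $4r_0$ centered in $\Omega'$ are then Euclidean balls in both settings.

For one subsample, define the *clearance* $\rho$ and the set $\Gamma$ of face points by
$$\rho(y)=\min\Big\{s,\frac{r_3(y)-r_1(y)}2\Big\},\qquad\Gamma=\{y\in\Omega':r_1(y)=r_2(y)\le r_0,\ \rho(y)>0\}.$$
The function $\rho$ is 1-Lipschitz. For $y\in\Gamma$, the open ball $B(y,\rho(y))$ meets exactly two cells, separated by a hyperplane through $y$. Let $\nu(y)$ be its unit normal, oriented by the indices of the two sample points. Let $\sigma$ denote surface measure.

**Lemma 6** (Distribution of faces). For $t>0$ and any nonrandom measurable $q\ge0$,
$$\mathbb E\int_\Gamma q(y,\nu(y))\,\mathbf 1\{\rho(y)\le t\}\,d\sigma(y)\le\frac{Ct}{s^2}\int_{\Omega'}\int_{\mathbb S^{d-1}}q(y,\nu)\,d\nu\,dy.$$

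*Proof.* There are at most $m^2$ choices for the indices of the two nearest points. Condition on their positions $z,z'$. Let $y$ lie on their bisector, with $r=|y-z|\le r_0$. For $y\in\Gamma$, the other points must avoid $B(y,r)$. If $t<s$, the condition $\rho(y)\le t$ also puts one of them in the shell of radii $r$ and $r+2t$. Whether or not $t<s$, the probability is at most $C(t/s)e^{-c(r/s)^d}$.

Write $z=y-w-a\nu$ and $z'=y-w+a\nu$, with $a>0$ and $w\perp\nu$. Then $r^2=a^2+|w|^2$ and
$$dz\,dz'\,d\sigma(y)=2^da^{d-1}\,da\,dw\,d\nu\,dy.$$
The integral of $a^{d-1}e^{-c(r/s)^d}$ over $a$ and $w$ is $Cs^{2d-1}$. The lemma follows from $p\le\bar p$ and $m^2s^{2d-1}=1/s$. $\square$

Let $\rho_0=c_0s/I$, where the small constant $c_0$ is fixed below. Let $\Gamma^+=\{y\in\Gamma:\rho(y)\ge\rho_0\}$. A subscript $i$ refers to subsample $i$, and $W_{-i}=\sum_{j\le I,\,j\ne i}V_j$. For $G\in V_i$, let $J_G(y)$ be its jump at $y\in\Gamma_i$.

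**Lemma 7** (Jumps cannot be cancelled). Let $I\ge2$. There is a random variable $Z_i$ with $\mathbb EZ_i\le Cs^{-2}I^{1/d}$ such that, almost surely, for all $G\in V_i$ at once,
$$\Big(\int_{\Gamma_i^+}|J_G|\,d\sigma\Big)^2\le Z_i\operatorname{dist}^2(G,W_{-i}).$$

*Proof.* For $y\in\Gamma_i^+$, let $t(y)$ be the largest power of two not exceeding $\rho(y)/(20\sqrt d)$. Let $Q(y)$ be the dyadic cube of side $t(y)$ that contains $y$. Then $Q(y)^*\subset B(y,\rho(y)/10)$, and on this cube $G$ is a constant plus $J_G(y)\mathbf 1_{H(y,\nu(y))}$. Set
$$\delta(y)^2=t(y)^{-d}\min_{w\in W_{-i}}\int_{Q(y)^*}|\mathbf 1_{H(y,\nu(y))}-w|^2.$$
The space $W_{-i}$ contains the constants. So for every $w\in W_{-i}$,
$$J_G(y)^2\,\delta(y)^2\,t(y)\le t(y)^{1-d}\int_{Q(y)^*}|G-w|^2.\tag{8}$$

Fix $x$, and consider the points $y$ with $x\in Q(y)^*$. Since $\rho$ is 1-Lipschitz, each satisfies $0.9\rho(y)\le\rho(x)\le1.1\rho(y)$. Any two of them, $y$ and $y'$, thus satisfy $|y-y'|<\rho(y)$. They all lie in one flat disc of area $O(\rho(x)^{d-1})$, and they have $t(y)\asymp\rho(x)$. Integrating (8) over $y$ and exchanging the integrals therefore gives
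$$\int_{\Gamma_i^+}J_G^2\,\delta^2\,t\,d\sigma\le C\|G-w\|^2.$$
By Cauchy–Schwarz, the required inequality holds with $Z_i=C\int_{\Gamma_i^+}t^{-1}\delta^{-2}d\sigma$.

To bound $\mathbb EZ_i$, condition on the other subsamples and fix a dyadic value $t$. The event $t(y)=t$ implies $\rho(y)\le40\sqrt d\,t$. On this event, $\delta(y)$ is a function of $(y,\nu(y))$ that does not otherwise depend on $S_i$. Apply Lemma 6, and then Lemma 5 in each rescaled cube. This scale contributes at most
$$C\,t^{-1}\cdot\frac t{s^2}\sum_Qt^dN_Q^{1/d},$$
where $Q$ runs over the dyadic cubes of side $t$ that meet $\Omega'$, and $N_Q$ is the dimension of $W_{-i}$ restricted to $Q^*$.

Beyond the constants, each subsample adds at most one dimension fewer than the number of its cells meeting $Q^*$. Lemma 1 gives $\mathbb EN_Q\le1+CIt/s$. This is $O(It/s)$, because $t\ge\rho_0/(40\sqrt d)$. By Jensen's inequality,
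$$\mathbb EZ_i\le Cs^{-2}\sum_{\text{dyadic }t\le s}(It/s)^{1/d}\le Cs^{-2}I^{1/d}.\qquad\square$$

*Proof of Theorem 2.* We first take $2\le I\le2e^{\sqrt m}$ and bound $e_{I-1}(f)-e_I(f)$ from below.

Call $x\in\Omega$ *good* if, for every subsample, $r_1(x)\le r_0/2$ and the segment $[x,x+su]$ avoids $\Gamma\setminus\Gamma^+$. For a Borel set $E\subset\Omega$ and $q\ge0$ on $\Gamma$, the area formula gives
$$\int_E\ \sum_{y\in\Gamma\cap[x,x+su]}q(y)\,dx\le\int_\Gamma q(y)\int_0^s\mathbf 1_E(y-\tau u)\,d\tau\,d\sigma(y).\tag{9}$$
Take $q=\mathbf 1\{\rho<\rho_0\}$. By Lemma 6, the right side has expectation at most $Cc_0\operatorname{vol}(E)/I$. Since $E$ is arbitrary, for almost every $x$ the segment meets $\Gamma\setminus\Gamma^+$ with probability at most $Cc_0/I$. A union bound and Lemma 1 give
$$\mathbb P(x\text{ is not good})\le Cc_0+Ie^{-cmr_0^d}\le1/2,$$
once $c_0$ is small and $m\ge m_f$.

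Let $F$ be the projection of $f$ on $W_I$, and write $F=\sum_iF_i$ with $F_i\in V_i$. Almost every segment avoids the points that have three nearest neighbors. So for almost every good $x$, each $F_i$ changes along the segment only through jumps on $\Gamma_i^+$. By (9) and Lemma 7,
$$\int_{\text{good}}|DF|\le s\sum_i\int_{\Gamma_i^+}|J_{F_i}|\,d\sigma\le s\sum_iZ_i^{1/2}\operatorname{dist}(F_i,W_{-i}).\tag{10}$$
By (7), the left side has expectation at least $a_fs/2-2e_I(f)^{1/2}$.

Since $F-F_i\in W_{-i}\subset W_I$, Pythagoras' theorem gives
$$\operatorname{dist}^2(F_i,W_{-i})=\operatorname{dist}^2(F,W_{-i})=\operatorname{dist}^2(f,W_{-i})-\operatorname{dist}^2(f,W_I).$$
This has expectation $e_{I-1}(f)-e_I(f)$. Taking expectations in (10) and using Cauchy–Schwarz, we obtain
$$e_I(f)\le(a_fs/8)^2\quad\Longrightarrow\quad e_{I-1}(f)-e_I(f)\ge c\,a_f^2s^2I^{-2-1/d}.\tag{11}$$

Finally, let $I\le e^{\sqrt m}$. If $e_I(f)>(a_fs/8)^2$, the theorem holds. Otherwise, by monotonicity, (11) applies to each of $I+1,\dots,2I$. Summing these $I$ inequalities gives $e_I(f)\ge c\,a_f^2s^2I^{-1-1/d}$. $\square$

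### 4.4 Proof Of Theorem 1

We use the classical fact that the minimax risk over all estimates in this model has order $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982). The upper bound then follows from (2) and Proposition 3.

For the lower bound, it suffices to treat each term separately. The first is the classical bound. The third is Theorem 2, applied to one fixed nonconstant member of $\mathcal H(\alpha,\lambda)$.

For the second, take $M$ disjointly supported translates $b_1,\dots,b_M$ of a smooth bump of width of order $M^{-1/d}$ and height $cM^{-\alpha/d}$, where $2mI\le M\le CmI$. All signed sums $\sum_j\omega_jb_j$ lie in $\mathcal H(\alpha,\lambda)$. The bumps are orthogonal and $\dim W_I\le mI$. So for independent uniform signs,
$$\mathbb E_\omega\operatorname{dist}^2\Big(\sum_j\omega_jb_j,W_I\Big)=\sum_j\operatorname{dist}^2(b_j,W_I)\ge(M-mI)\|b_1\|^2\ge c(mI)^{-2\alpha/d}.$$
After averaging over the subsamples, some fixed sign vector satisfies the same bound. $\square$

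**Conclusion.** In the setting studied here, condition (1) describes exactly how subsample size can be traded for machines when 1-NN answers are averaged. Our upper bounds leave open the effect of boundaries and of curved supports.

## APPENDIX A: REMAINING PROOFS

**Proof of Proposition 1.** The mean of the $k$-NN estimate is bounded by $\|\eta\|_\infty$, and $\mathbb E\bar\eta(x)=\mathbb E\big[(\mathbb E\hat\eta)(\mathrm{NN}(S_1;x))\big]$. By Lemma 1, for $|y|\le s$,
$$|\mathbb E\bar\eta(x+y)-\mathbb E\bar\eta(x)|\le C\|\eta\|_\infty|y|/s.$$
Take $\eta(x)=cj^{-\alpha}\sin(2\pi jx_1)$ with $j=\lceil K/s\rceil$, and $y=(1/(2j),0,\dots,0)$. For a large constant $K$, the right side is at most $0.4\|\eta\|_\infty$. However, $\|\eta(\cdot+y)-\eta\|=\sqrt2\|\eta\|_\infty$. Hence $\|\mathbb E\bar\eta-\eta\|\ge\|\eta\|_\infty/2\ge cs^\alpha$, and Jensen's inequality concludes. $\square$

**Proof of Theorem 3(a).** Put $\theta=\alpha(\beta+1)\le2$, $R=I^{1/d}$ and $\tau=\max\{\phi^{1/\alpha},s/R\}$. We show that $\mathbb E\,\mathcal E(\bar h)\le C\tau^\theta$.

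Let $\hat h=\arg\max_l\hat\eta_l$, let $A_l=\{\hat h=l\}$, and let $D_l(x)$ be the distance from $x$ to $A_l$. By the pilot bound and smoothness, the excess loss of predicting $l$ at $x$ is
$$\max_j\eta_j(x)-\eta_l(x)\le2\phi+2\lambda D_l(x)^\alpha.\tag{12}$$
Let $u\ge\tau$. If $x\notin A_l$ and $D_l(x)\le u$, then the two distinct classes $l$ and $\hat h(x)$ both have excess loss $O(u^\alpha)$. Assumption 3 gives
$$\operatorname{vol}\{x\notin A_l:D_l(x)\le u\}\le Cu^{\alpha\beta}.\tag{13}$$

*Target scores.* For $u\in\{\tau,2\tau,4\tau,\dots\}$, let $\chi_{l,u}$ be the indicator of $\{2u<D_l\le7u\}$, convolved with a smooth nonnegative mollifier of radius $u$. It equals 1 on $\{3u<D_l\le6u\}$ and vanishes outside $\{u<D_l\le8u\}$. Its derivatives of order $j\le d$ are $O(u^{-j})$. By (13) and Parseval's identity,
$$\sum_\xi(1+u|\xi|)^{2d}|\mathcal F\chi_{l,u}(\xi)|^2\le Cu^{\alpha\beta},\qquad\text{so}\qquad\|\chi_{l,u}\|_*^2\le C(1+s/u)^{d+1}u^{\alpha\beta}.$$
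Let $\pi_u=\min\{1,(s/u)^3\}$ and $g_l=-\sum_u(u^\alpha\pi_u)^{1/2}\chi_{l,u}$. Then
$$\|g_l\|_*\lesssim\sum_{u\le s}u^{\theta/2}(s/u)^{(d+1)/2}+\sum_{u>s}u^{\theta/2}(s/u)^{3/2}\lesssim(s/R)^{\theta/2}R^{(d+1)/2}.$$
Here we used $u\ge s/R$, and both sums decrease geometrically because $\theta\le2$. Let $G_l$ be the projection of $g_l$ on $W_{I-1}$, where $W_0=\{0\}$. Put $\Xi=\sum_l|G_l-g_l|^2$. By Proposition 2, or directly if $I=1$,
$$\mathbb E\int\Xi\le CR^{-d-1}\sum_l\|g_l\|_*^2\le C(s/R)^\theta.\tag{14}$$

*Stored scores.* Let the averaged score of class $l$ be $G_l$, minus a penalty on the cells of $S_I$ that do not meet $A_l$. This function lies in $W_I$. Take the penalty larger than $2\max_l\|G_l\|_\infty$. Class $\hat h(x)$ is not penalized at $x$, so a penalized class never wins.

*Excess error.* Points where $\bar h=\hat h$ contribute at most $C\phi^{\beta+1}$, by (12) and Assumption 3. Points where $\bar h=l\ne\hat h$ and $D_l\le3\tau$ contribute at most $C\tau^\theta$, by (12) and (13).

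In the remaining case, $\bar h(x)=l$ and $3u<D_l(x)\le6u$ for one of our scales $u$. This requires two independent events.

1. The cell of $x$ in $S_I$ meets $A_l$. The cell is connected, so it contains a point $y$ with $|x-y|=3u$. Then $\max\{r_1(x),r_1(y)\}\ge3u/2$. So $r_1\ge u$ at one of the $O(1)$ points of a fixed $u/2$-net of $B(x,3u)$. By Lemma 1, this has probability at most $Ce^{-c(u/s)^d}\le C\pi_u$.
2. $G_l(x)\ge G_{\hat h(x)}(x)$. Since $g_{\hat h(x)}(x)=0$ and $g_l(x)\le-(u^\alpha\pi_u)^{1/2}$, this forces $\Xi(x)\ge u^\alpha\pi_u/2$. The probability is at most $2\mathbb E\Xi(x)/(u^\alpha\pi_u)$.

By (12), the excess loss in this case is at most $Cu^\alpha$. Its expectation is therefore at most $C\mathbb E\Xi(x)$. Sum over $l$, integrate over $x$, and apply (14). $\square$

**Proof of Theorem 3(b).** We adapt the family of Audibert and Tsybakov (2007) to a uniform marginal. Take a cube $Q$ of side $a=\frac14(mI)^{-\alpha\beta/d^2}$. Since $mI\le m^d$ and $\alpha\beta\le1$, we have $a\ge s/4$. Cover $Q$ by $O(ma^d)$ balls of radius $s$. By Lemma 1 and Markov's inequality, with probability at least $1/2$ the restriction of $W_I$ to $Q$ has dimension at most $N=\lceil CmIa^d\rceil$.

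Split $Q$ into $M$ equal cubes, with $100N\le M\le CN$. Their side is $\varepsilon\asymp(mI)^{-1/d}$, and $a^d\asymp\varepsilon^{\alpha\beta}$. Let $D(x)$ be the distance from $x$ to the union of their boundaries. Let $\omega(x)$ be an independent uniform sign on each small cube, and $+1$ outside $Q$. Define
$$\eta_2-\eta_1=c\,\omega D^\alpha.$$
For small $c$, this satisfies the Hölder condition. Assumption 3 holds for large enough $C_\beta$ because, for $u\le1$,
$$\operatorname{vol}\{D\le u\}\le C\big(u+a^d\min\{1,u/\varepsilon\}\big)\le Cu^{\alpha\beta}.$$

Every choice of scores predicts class 2 on a set $\{F>0\}$ with $F\in W_I$. Fix a point in the central half of one small cube, and consider its $M$ translates, one in each small cube. On the dimension event above, the sets $\{F>0\}$ have VC dimension at most $N$ on $Q$. They thus give at most $(eM/N)^N$ patterns on these points. By Hoeffding's inequality, the probability that some pattern disagrees with $\omega$ in fewer than $M/4$ places is at most $(eM/N)^Ne^{-M/8}\le1/2$.

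Each disagreement has excess loss at least $c\varepsilon^\alpha$. Integrating over the chosen point gives
$$\mathbb E_\omega\,\mathbb E\inf_{\text{scores}}\mathcal E(\bar h)\ge cM\varepsilon^{d+\alpha}=c\,a^d\varepsilon^\alpha\ge c\,(mI)^{-\alpha(\beta+1)/d}.$$
Some fixed $\omega$ satisfies the same bound. $\square$
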